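# Noninteractive Wiretap Secret Key Capacity of Tree-PIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider secret key agreement in the wiretapped Tree-PIN model with independent leakage, and ask how far a key can travel when all terminals must speak at once. With two rounds of public discussion, the key capacity is known to be that of the weakest link. We prove an upper bound for one round. In this bound, each relay at the wiretapped end of its next link halves the excess of the key rate over the one-way capacity $D$ of that link from its wiretapped end. The bound is exact when the links have additive noise over a finite field, each legitimate channel is less noisy than the wiretapper's, and no terminal is at the wiretapped end of two links. The tree is then rooted, and for identical links of capacity $C$ the noninteractive capacity is $D+2^{1-d}(C-D)$, where $d$ is its height. For identical links with $D<C$, additive or not, we characterize the trees on which interaction is necessary. This settles a question of Poostindouz and Safavi-Naini. Finally, we give erasure links whose one-round capacity decays exponentially with distance, although two of them, laid in opposite directions on every edge, support a positive rate on all trees uniformly.

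## I. Introduction

In multiterminal secret key agreement (SKA), a set $\mathcal M$ of terminals observes correlated samples and uses a public channel to establish a key for a subset $\mathcal A$. The key must be hidden from Eve, who hears the discussion and has side information. The best achievable rate is the wiretap secret key (WSK) capacity.

In the wiretapped Tree-PIN model of Poostindouz and Safavi-Naini [1], the terminals are the nodes of a tree. Each edge carries an independent pair of correlated variables, and Eve sees a noisy version of one variable of each pair. We call its holder the *tapped end* of the edge. The WSK capacity is the smallest two-party capacity among the edges that connect $\mathcal A$. It is achieved in two rounds: neighbours first establish pairwise keys, and relays then publish XORs of these keys.

This capacity does not depend on distance. The protocol, however, requires the tapped end of an edge to hear its neighbour before it knows their pairwise key. We ask what happens to distance when nobody may wait. Does the loss from speaking at once occur a single time, or does it accumulate along the tree? If it accumulates, how fast, and what rate survives?

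### A. Related Works

**Capacity results.** Two-party SKA was introduced in [2], [3], and the one-way capacity was found in [2]. Csiszár and Narayan [4] showed that one round achieves the multiterminal capacity when Eve has no side information. Pairwise independent networks (PIN) were studied in [5]. One round also suffices for a Tree-PIN with noiseless links and a linear wiretapper [6]. Gohari and Anantharam [7] gave a two-party source for which one speaker is not enough, but two simultaneous speakers are.

For the present model, [1, Section VI] shows that two particular noninteractive protocols fall short on a three-terminal example, and leaves open whether all of them do. To our knowledge, no upper bound below the WSK capacity was known for noninteractive protocols in this model.

**Decay with distance.** Rates are known to decay along line networks whose relays have bounded block length [8], and along cascades of noisy gates [9]. Quantum key repeaters suffer a different obstruction [10]. Our relays are trusted and classical, and have unlimited block length. Their only restriction is timing.

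**Techniques.** Our converse lets Eve discard part of her side information, as in the intrinsic information bound [11]. Our protocol uses syndrome reconciliation, as in [12], and applies one linear map at both ends of a link, following Körner and Marton [13]. Its secrecy rests on a variant of the leftover hash lemma [14], with a case analysis by rank of the kind used in compute–forward [15].

### B. Our Contributions

**Main results.** We prove an upper bound for every wiretapped Tree-PIN with independent leakage (Lemma 3). We match it when the links are additive, the legitimate channels are less noisy than Eve's, and no terminal is the tapped end of two links (Theorem 2). The links may differ from one another. For identical links the result is a halving law (Corollary 2.1).

**Related models.** For identical links and any placement of the taps, the capacity is at most $D$ plus a term exponentially small in the diameter. The limit is exactly $D$ for additive links whose two channels are comparable in the less noisy order (Proposition 5). For edges tapped at both ends we find a superactivation effect (Proposition 7), reminiscent of the one for quantum channels [16].

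**Need for interaction.** For identical links with $D<C$, one round achieves the WSK capacity if and only if the tree spanning $\mathcal A$ is a single edge or a star tapped only at its leaves (Theorem 8). The condition $D<C$ holds for every strictly positive link on which Eve's variable is not independent of the untapped variable.

### C. Organization

Section II gives the model, and Section III the capacity result. Section IV treats extensions, Section V the need for interaction, and Section VI concludes. The converse and achievability proofs are in the appendices.

## II. Source Model and Noninteractive SKA

All alphabets are finite, and logarithms are to base 2.

**Definition 1 (Wiretapped Tree-PIN with independent leakage [1]).** Let $G=(\mathcal M,\mathcal E)$ be a tree. Each edge $e=ij$ carries a triple $(V_{ij},V_{ji},Z_e)$, called a *link*, and the links are mutually independent. Terminal $i$ observes $X_i=(V_{ij}:ij\in\mathcal E)$, and Eve observes $Z=(Z_e:e\in\mathcal E)$. The variables $V_{ij},V_{ji}$ can be named $T_e,U_e$ so that $U_e-T_e-Z_e$ is a Markov chain. The holder of $T_e$ is the *tapped end*, and the holder of $U_e$ is the *untapped end*. We direct $e$ from the former to the latter.

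Fix $\mathcal A\subseteq\mathcal M$ with $|\mathcal A|\ge2$, and let $G_{\mathcal A}$ be the smallest subtree containing $\mathcal A$.

**Definition 2 (Noninteractive capacity).** In a noninteractive protocol, each terminal broadcasts one function of its $n$ IID samples and its private randomness. Let $\mathbf F$ collect these messages. Each $i\in\mathcal A$ then computes $K_i$ from its own data and $\mathbf F$. A variable $K\in\mathcal K$ is an $(\epsilon,\sigma)$-secret key if $\Pr\{K_i\ne K\}\le\epsilon$ for all $i\in\mathcal A$ and
$$\mathbf{SD}\big((K,\mathbf F,Z^n),(\mathrm{Unif},\mathbf F,Z^n)\big)\le\sigma .$$
Here $\mathbf{SD}$ is statistical distance, and $\mathrm{Unif}$ is uniform and independent of the other variables. The capacity $C^{NI}$ is the supremum of $\liminf\frac1n\log|\mathcal K|$ over protocol sequences with $\epsilon,\sigma\to0$. Allowing any number of rounds gives $C_{WSK}$.

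**Theorem 1 ([1]).** *Let $C_e=I(V_{ij};V_{ji}|Z_e)$. Then $C_{WSK}=\min_{e\in G_{\mathcal A}}C_e$, and two rounds suffice.*

**One-way capacities.** If only $i$ may speak, the key capacity of the link $e=ij$ is [2], [17, Ch. 17]
$$D_{ij}=\max\big[I(W;V_{ji}|Q)-I(W;Z_e|Q)\big].\tag{1}$$
The maximum is over $(W,Q)-V_{ij}-(V_{ji},Z_e)$. It is attained, and we may assume that $Q$ is a function of $W$. Always $0\le D_{ij}\le C_e$, and $D_{ij}=C_e$ when $i$ is the untapped end. We write $D_e$ for $D_{ij}$ when $i$ is the tapped end, and put
$$\Delta_e=I(T_e;U_e)-I(T_e;Z_e).$$

We say that $U$ is *less noisy* than $Z$ if $I(W;U)\ge I(W;Z)$ for every distribution of $(W,T)$, with the channels from $T$ held fixed. For the tapped end, the objective in (1) equals
$$\Delta-[I(Q;U)-I(Q;Z)]-[I(T;U|W)-I(T;Z|W)].$$
Hence $D=\Delta$ if $U$ is less noisy than $Z$. If $Z$ is less noisy than $U$, then (1) gives $D=0$.

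**Definition 3 (Additive link).** A link is *additive* if $T$ is uniform on a finite field $\mathbb F_q$ and
$$U=(T+N,S),\qquad Z=(T+N',S'),$$
where $T$, $(N,S)$ and $(N',S')$ are independent.

The states $S,S'$ are arbitrary. Binary and $q$-ary symmetric channels are additive. So are erasure channels, once erased symbols are replaced by private random symbols. For an additive link put
$$\alpha=H(N|S),\qquad\beta=H(N'|S'),\qquad\gamma=H(N-N'|S,S').$$
Then $\gamma\le\alpha+\beta$, $C=\gamma-\alpha$ and $\Delta=\beta-\alpha$.

**Definition 4 (Rooted tree).** $G_{\mathcal A}$ is *rooted* if each terminal is the tapped end of at most one of its edges.

Counting edges shows that exactly one terminal $o$ is then the tapped end of none, and all edges point towards this root. For $v\ne o$, let $e(v)$ be the edge from $v$ to its parent. The *height* is the largest distance from a terminal of $G_{\mathcal A}$ to $o$.

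## III. Noninteractive WSK Capacity of Tree-PIN

For an edge $e=ij$ traversed from $i$ to $j$, define
$$g_{ij}(R)=\min\Big\{R,\ \frac{R+D_{ij}}2,\ C_e\Big\},\qquad g_{ij}(\infty)=C_e .$$
We write $g_e$ for $g_{ij}$ when $i$ is the tapped end.

**Theorem 2.** *Suppose that $G_{\mathcal A}$ is rooted at $o$, and that each of its links is additive with $U_e$ less noisy than $Z_e$. Put $R_v=\infty$ if $v$ has no children, and otherwise*
$$R_v=\min_{c\text{ child of }v}g_{e(c)}(R_c).\tag{2}$$
*Then $C^{NI}=R_o$.*

The proof has two parts. The converse uses only the independence of the links.

**Lemma 3 (The converse).** *For any wiretapped Tree-PIN with independent leakage and any path $v_0,\dots,v_k$ in $G_{\mathcal A}$ with $k\ge1$, put*
$$\bar R=g_{v_{k-1}v_k}\circ\cdots\circ g_{v_0v_1}(\infty).$$
*Every noninteractive $(\epsilon,\sigma)$-secret key satisfies $(1-2\epsilon-\sigma)\log|\mathcal K|\le n\bar R+3$. In particular, $C^{NI}\le\bar R$.*

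The achievability holds for all additive links. Define $f_e(\infty)=C_e$ and
$$f_e(R)=\begin{cases}\min\{R,\ (R+\Delta_e)/2,\ C_e\},&\Delta_e\ge0,\\[2pt] \min\{\theta_eR,\ C_e\},&\Delta_e<0,\end{cases}\qquad\text{where }\theta_e=\frac{C_e}{2C_e-\Delta_e}.$$

**Lemma 4 (The achievability).** *If $G_{\mathcal A}$ is rooted and its links are additive, then $C^{NI}$ is at least the value $R_o$ given by (2) with $f_e$ in place of $g_e$.*

*Proof of Theorem 2.* The less noisy assumption gives $D_e=\Delta_e\ge0$, so $f_e=g_e$, and Lemma 4 gives $C^{NI}\ge R_o$. Since each $g_e$ is nondecreasing, $R_o$ is the minimum of $\bar R$ over the paths from childless terminals to $o$. Lemma 3 gives $C^{NI}\le R_o$. ∎

For identical links, $g_e(R)=(R+D)/2$ whenever $D\le R\le C$. This yields the following.

**Corollary 2.1 (Halving law).** *Suppose that $G_{\mathcal A}$ is rooted with height $d$, and that its links are copies of one additive link. If $U$ is less noisy than $Z$, then*
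$$C^{NI}=D+\frac{C-D}{2^{\,d-1}}.$$
*If instead $Z$ is less noisy than $U$ and $C>0$, then $\theta^{\,d-1}C\le C^{NI}\le2^{1-d}C$, where $\theta=C/(2C-\Delta)$.*

### A. Proof Sketch of the Converse and Achievability

**The converse.** We track the information that the current terminal has about the data at the start of the path. At each link, Eve may keep or discard her observation. The two resulting quantities add up to at most the incoming information plus $nD_{ij}$. One of her choices therefore leaves at most half of this sum. The full proof is in Appendix A.

**The achievability.** The untapped end of a link can compute a key from its samples alone, but the tapped end cannot. Instead of a key, the tapped end therefore passes back a linear hash of its samples. Part of the hash is sent in the clear, and the rest is encrypted with the key obtained from the previous link. After the round, anyone who holds the previous key can finish the reconciliation on the relay's behalf.

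**Protocol 1 (Noninteractive SKA for a rooted additive Tree-PIN).** Each edge has a fixed public matrix $H$. Its rows are split in two ways, as $(H_0,H_1)$ and as $(H^{\rm syn},H^{\rm key})$.

1. A childless terminal $v$ draws a private random string $K_v$.
2. Any other terminal $v$ handles each child edge as follows. It publishes $S^n$ and $H^{\rm syn}(T^n+N^n)$, and extracts a key from $H^{\rm key}(T^n+N^n)$. It calls the first of these keys $K_v$, and publishes the XOR of $K_v$ with each of the others.
3. On its parent edge, each $v\ne o$ publishes $H_0T^n$, and also $H_1T^n$ encrypted by the one-time pad $K_v$.
4. After the round, each terminal recovers in turn the keys of its ancestors. The final key is $K_o$.

No message depends on another terminal's message. The matrix sizes and the analysis are in Appendix B.

**Example 1.** Let $T$ be a uniform bit, and let $U$ and $Z$ be the outputs of binary symmetric channels with crossover probabilities $a\le b\le1/2$. Let $h_2$ be the binary entropy and $a*b=a(1-b)+b(1-a)$. On a rooted tree of height $d$,
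$$C^{NI}=h_2(b)-h_2(a)+2^{1-d}\big(h_2(a*b)-h_2(b)\big).$$
For $a=0.1$ and $b=0.15$, two rounds give $0.291$ at every height. One round gives $0.291$, $0.216$, $0.178$ and $0.160$ for $d=1,2,3,4$, and the limit is $0.141$.

For erasure channels with erasure probabilities $a\le b$, the formula is $C^{NI}=b-a+2^{1-d}a(1-b)$. In both cases, if $a=b$ then each further hop exactly halves the capacity.

## IV. Extended Models

### A. Arbitrary Placement of the Taps

**Proposition 5.** *Let $G_{\mathcal A}$ have diameter $k$ and identical links, directed arbitrarily.*

1. *For every link, $C^{NI}\le D+2^{1-\lceil k/2\rceil}(C-D)$.*
2. *For an additive link, $C^{NI}\ge\Delta$.*

For an additive link whose channels are comparable in the less noisy order, $D=\max\{\Delta,0\}$. Hence $C^{NI}\to D$ exponentially fast in $k$, wherever the taps are. If $U$ is the less noisy channel, Corollary 2.1 shows that directing all edges towards a centre of $G_{\mathcal A}$ attains the first bound. That placement is therefore the best possible.

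We use the following form of the known omniscience bound [4], [18]. It needs independence of the links but no Markov chain.

**Lemma 6.** *For each edge $e=ij$ of $G_{\mathcal A}$, let $\tilde V_{ij}$ and $\tilde V_{ji}$ be functions of $V_{ij}^\ell$ and $V_{ji}^\ell$, respectively. Then*
$$\ell\,C^{NI}\ge\min_eI(\tilde V_{ij};\tilde V_{ji})-\sum_eI(\tilde V_{ij},\tilde V_{ji};Z_e^\ell).$$

*Proof.* The processed variables $\tilde X$ form a Tree-PIN on $G_{\mathcal A}$. By [4, Proposition 1, Theorem 1 and Example 7], all its terminals can recover IID copies of $\tilde X$ from noninteractive messages of any total rate above $R=H(\tilde X)-\min_eI(\tilde V_{ij};\tilde V_{ji})$. Privacy amplification with a fixed hash function [17, Ch. 17] then achieves every rate below $H(\tilde X|Z^\ell)-R$. By independence of the links, $I(\tilde X;Z^\ell)$ is the sum in the statement. ∎

*Proof of Proposition 5.* For $k\le2$ the first bound is $C$. Otherwise take a path with $k$ edges. In one of its two directions, at least $\lceil k/2\rceil-1$ of its $k-2$ interior edges are entered at the tapped end. Apply Lemma 3 in that direction. Use $g(R)\le(R+D)/2$ on those edges, and $g(R)\le R$ on the remaining edges after the first. This proves the first part.

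For the second part, assume $0<\delta<\Delta$. Let $H$ have $\ell$ columns and $\lfloor\ell(\beta-\delta)/\log q\rfloor$ rows, and set
$$\tilde T=HT^\ell,\qquad \tilde U=\big(H(T^\ell+N^\ell),S^\ell\big).$$
Since $H(T|Z)=\beta$, the leftover hash lemma provides $H$ with $H(\tilde T|Z^\ell)=\ell(\beta-\delta)-o(\ell)$. Then
$$I(\tilde T,\tilde U;Z^\ell)\le I(\tilde T,N^\ell,S^\ell;Z^\ell)=I(\tilde T;Z^\ell)=o(\ell).$$
Also $H(\tilde T|\tilde U)\le H(N^\ell|S^\ell)=\ell\alpha$, so $I(\tilde T;\tilde U)\ge\ell(\Delta-\delta)-o(\ell)$. Apply Lemma 6, and let $\ell\to\infty$ and then $\delta\to0$. ∎

### B. Edges Tapped at Both Ends

The general wiretapped Tree-PIN of [1, Section V-B] places two independent links on each edge, tapped at opposite ends. We show that two such links can carry a key arbitrarily far even when neither can do so alone.

Consider a binary erasure link in which the untapped end receives each bit with probability $p$, and Eve independently receives it with probability $p'$. With two such links on every edge, the WSK capacity is $2p(1-p')$ whatever their directions [1].

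**Proposition 7.** *Let $0<p\le p'<\sqrt p<1$, and place two such links on each edge.*

1. *If the two links on each edge have the same direction, then $C^{NI}\le2^{2-\lceil k/2\rceil}p(1-p')$, where $k$ is the diameter of $G_{\mathcal A}$.*
2. *If they have opposite directions, then for every tree,*
$$C^{NI}\ge\max_{s\ge1}\frac{p^s}{s}\big(p^s-(2-p^s)\,p'^{\,2s}\big)>0.$$

For $p=p'=1/2$, the second bound is at least $1/16$.

*Proof.* In the first case the pair is one link with $C=2p(1-p')$. Its legitimate channel is a degraded version of Eve's, so $D=0$, and Proposition 5 applies.

In the second case fix an edge $ij$. Split the samples into $\ell$ blocks of length $s$. Let $w\in\mathbb F_2^\ell$ record, for each block, the XOR of the $2s$ bits held at the two tapped ends. Let $\mathcal S_i,\mathcal S_j,\mathcal S_E$ be the sets of blocks in which $i$, $j$ and Eve know all $2s$ bits. These sets are independent of each other and of $w$, with inclusion probabilities $P$, $P$ and $P'$, where $P=p^s$ and $P'=p'^{\,2s}$. Given Eve's observation, $w$ is uniform outside $\mathcal S_E$.

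Let $\mathcal C$ be the column space of an $\ell\times t$ binary matrix, where
$$t=\big\lceil\ell\big(P'(2P-P^2)+\delta\big)\big\rceil .$$
For a set $\mathcal S$ of blocks, let $[w]_{\mathcal S}$ be the coset of $w|_{\mathcal S}$ modulo $\mathcal C|_{\mathcal S}$. Put $\tilde V_{ij}=(\mathcal S_i,[w]_{\mathcal S_i})$ and $\tilde V_{ji}=(\mathcal S_j,[w]_{\mathcal S_j})$.

Given $\mathcal S_i$ and $\mathcal S_j$, both variables determine $[w]_{\mathcal S_i\cap\mathcal S_j}$, whose entropy is at least $|\mathcal S_i\cap\mathcal S_j|-t$. Thus
$$I(\tilde V_{ij};\tilde V_{ji})\ge I(\tilde V_{ij};\tilde V_{ji}|\mathcal S_i,\mathcal S_j)\ge\ell P^2-t.$$

Both variables are functions of $(\mathcal S_i,\mathcal S_j,[w]_{\mathcal U})$, where $\mathcal U=\mathcal S_i\cup\mathcal S_j$. Their leakage is therefore at most
$$I\big([w]_{\mathcal U};w|_{\mathcal S_E}\,\big|\,\mathcal S_i,\mathcal S_j,\mathcal S_E\big).$$
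If the matrix rows indexed by $\mathcal U\cap\mathcal S_E$ are linearly independent, then $w|_{\mathcal S_E}$ is uniform given $[w]_{\mathcal U}$, and these sets contribute zero. With probability tending to one, $|\mathcal U\cap\mathcal S_E|\le t-\ell\delta/2$, so a random matrix has this property with probability tending to one. Hence some fixed matrix has leakage $o(\ell)$.

Lemma 6 now gives the rate $\big(P^2-P'(2P-P^2)\big)/s$. It is positive once $(p/p'^{\,2})^s\ge2$. ∎

## V. Need for Interaction in Tree-PIN

**Theorem 8.** *Let the links of $G_{\mathcal A}$ be identical, with $D<C$. If $G_{\mathcal A}$ is a single edge, or a star whose centre is the untapped end of every edge, then $C^{NI}=C_{WSK}=C$. In every other case,*
$$C^{NI}\le\frac{C+D}2<C_{WSK}.$$

*Proof.* In the first case the untapped terminal runs a one-way protocol of rate close to $C$ on each edge. It knows all the resulting keys without listening, and publishes their XORs in the same message.

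Otherwise, some terminal $v$ of degree at least two in $G_{\mathcal A}$ is the tapped end of an edge $vw$ of $G_{\mathcal A}$. Let $u\neq w$ be another neighbour of $v$ in $G_{\mathcal A}$. Lemma 3 on the path $u,v,w$ gives $C^{NI}\le g_{vw}(C)=(C+D)/2$. ∎

The hypothesis $D<C$ is mild.

**Lemma 9.** *If $P_{TUZ}$ is strictly positive and $I(U;Z)>0$, then $D<C$.*

*Proof.* Take an optimal $(W,Q)$ in (1), with $Q$ a function of $W$. The chain rule gives
$$D=I(W;U|Z,Q)-I(W;Z|U,Q),$$
$$C=I(Q;U|Z)+I(W;U|Z,Q)+I(T;U|Z,W).$$
If $D=C$, then $I(T;U|Z,W)=I(W;Z|U,Q)=I(Q;U|Z)=0$. By positivity, every pair $(u,z)$ is possible together with any possible pair $(t,w)$.

The first equality gives $P(u|z,w)=P(u|t)$ for any $t$ compatible with $w$. So $U$ and $Z$ are independent given $W$. The second then gives $P(z|u,q)=P(z|w)$ for any $w$ compatible with $q$. So they are independent given $Q$. The third then gives $P(u|z)=P(u|q)$ for all $z$. Thus $I(U;Z)=0$, a contradiction. ∎

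**Example 2.** In [1, Example 5], the middle terminal of a three-terminal path is the tapped end of both links, and $\mathcal A=\mathcal M$. Numbering the links 1 and 2, Lemma 3 gives
$$C^{NI}\le\tfrac12\min\{C_1+D_2,\ C_2+D_1\}.$$
If all four channels are binary symmetric with crossover probability $0.1$, then $C_{WSK}=h_2(0.18)-h_2(0.1)\approx0.211$, and $C^{NI}$ is at most half of that. For identical additive links, Proposition 5 also raises the lower bound of [1] from $\Delta-I(T;Z)$ to $\Delta$.

## VI. Conclusion

We proved that the cost of speaking at once accumulates along a wiretapped Tree-PIN. We determined it exactly for rooted trees of additive links with less noisy legitimate channels. As a consequence, the two rounds used in [1] cannot in general be reduced to one.

The exact capacity remains open in three cases: non-additive links, links on which Eve's channel is strictly better or incomparable, and trees in which a terminal is the tapped end of two links. In particular, we do not know whether $C^{NI}$ can vanish in Example 2 while $C_{WSK}>0$.

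## References

[1] A. Poostindouz and R. Safavi-Naini, "Wiretap secret key capacity of Tree-PIN," arXiv:1903.06134.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] S. Nitinawarat, C. Ye, A. Barg, P. Narayan and A. Reznik, "Secret key generation for a pairwise independent network model," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[6] P. K. Vippathalla, C. Chan, N. Kashyap and Q. Zhou, "Secret key agreement and secure omniscience of Tree-PIN source with linear wiretapper," arXiv:2102.01771.

[7] A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

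[8] U. Niesen, C. Fragouli and D. Tuninetti, "On the capacity of line networks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[9] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

[10] S. Bäuml, M. Christandl, K. Horodecki and A. Winter, "Limitations on quantum key repeaters," arXiv:1402.5927.

[11] U. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[12] C. Ye and P. Narayan, "Secret key and private key constructions for simple multiterminal source models," arXiv:1008.2122.

[13] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[14] R. Impagliazzo, L. Levin and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. STOC*, 1989.

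[15] S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, "A joint typicality approach to compute–forward," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[16] G. Smith and J. Yard, "Quantum communication with zero-capacity channels," *Science*, vol. 321, 2008.

[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[18] P. K. Vippathalla, C. Chan, N. Kashyap and Q. Zhou, "Wiretap secret key agreement via secure omniscience," arXiv:2112.00394.

## Appendix A: Proof of Upper Bound Lemma 3

We first recall the standard multi-letter form of (1). If $(W,Q)-V_{ij}^n-(V_{ji}^n,Z_e^n)$, then
$$I(W;V_{ji}^n|Q)-I(W;Z_e^n|Q)\le nD_{ij}.\tag{3}$$
Indeed, by the Csiszár–Körner identity [17, Ch. 17], the left side equals
$$\sum_{t=1}^n\big[I(W;V_{ji,t}|Q_t)-I(W;Z_{e,t}|Q_t)\big],\qquad Q_t=\big(Q,V_{ji}^{t-1},Z_{e,t+1}^n\big).$$
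Each term is at most $D_{ij}$, because $(W,Q_t)-V_{ij,t}-(V_{ji,t},Z_{e,t})$.

**Reduction to a line.** Deleting the path edges $e_i=v_{i-1}v_i$ splits $G$ into components $G_0,\dots,G_k$, with $v_i\in G_i$. Since the path lies in $G_{\mathcal A}$, both $G_0$ and $G_k$ meet $\mathcal A$.

Let $W_i$ collect the samples and private randomness of all terminals in $G_i$. Let $F_i$ collect their messages, so that $F_i$ is a function of $W_i$. Write
$$L_i=V_{v_{i-1}v_i}^n,\qquad Y_i=V_{v_iv_{i-1}}^n,\qquad Z_i=Z_{e_i}^n .$$
Then $W_i=(Y_i,L_{i+1},\Xi_i)$, where $Y_0$ and $L_{k+1}$ are empty. The remainders $\Xi_0,\dots,\Xi_k$ and the $k$ triples $(L_i,Y_i,Z_i)$ are mutually independent.

For $i\ge1$ and $\mathcal I\subseteq\{1,\dots,i\}$, define
$$\varphi_i(\mathcal I)=I(W_0;W_i\,|\,F_0,\dots,F_{i-1},Z_{\mathcal I}),\qquad\rho_i=\frac1n\min_{\mathcal I}\varphi_i(\mathcal I).$$
We may replace $W_i$ by $Y_i$ in $\varphi_i$, because $(L_{i+1},\Xi_i)$ is independent of $(W_0,Y_i,F_0,\dots,F_{i-1},Z_{\mathcal I})$.

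**The recursion.** We claim that $\rho_i\le g_{v_{i-1}v_i}(\rho_{i-1})$, where $\rho_0=\infty$. Fix $\mathcal I\subseteq\{1,\dots,i-1\}$, and put $J=(F_0,\dots,F_{i-1},Z_{\mathcal I})$. The pair $(W_0,J)$ is a function of $L_i$ and of variables independent of the $i$th triple. Hence
$$(W_0,J)-L_i-(Y_i,Z_i).\tag{4}$$
It follows that
$$\varphi_i(\mathcal I\cup\{i\})\le I(W_0,J;Y_i|Z_i)\le I(L_i;Y_i|Z_i)=nC_{e_i}.\tag{5}$$
This proves the claim for $i=1$.

For $i\ge2$, we have
$$I(W_0;Y_i,Z_i|J)\le I(W_0;L_i|J)\le I(W_0;W_{i-1}|J)\le\varphi_{i-1}(\mathcal I).\tag{6}$$
The first step uses (4), the second uses that $L_i$ is part of $W_{i-1}$, and the third uses that $F_{i-1}$ is a function of $W_{i-1}$. In particular,
$$\varphi_i(\mathcal I)\le\varphi_{i-1}(\mathcal I).\tag{7}$$
By the chain rule, (6), and (3) with $(W,Q)=(W_0,J)$,
$$\begin{aligned}\varphi_i(\mathcal I)+\varphi_i(\mathcal I\cup\{i\})&=I(W_0;Y_i,Z_i|J)+\big[I(W_0;Y_i|J)-I(W_0;Z_i|J)\big]\\&\le\varphi_{i-1}(\mathcal I)+nD_{v_{i-1}v_i}.\end{aligned}\tag{8}$$
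Choose $\mathcal I$ to attain $\rho_{i-1}$. Then (5), (7) and (8) give the three terms of the claim. Since the maps $g$ are nondecreasing, $\rho_k\le\bar R$.

**Bounding the key.** Let $\mathcal I$ attain $\rho_k$, and now put $J=(\mathbf F,Z_{\mathcal I})$. The secrecy condition and continuity of entropy give
$$H(K|J)\ge(1-\sigma)\log|\mathcal K|-1 .$$
Both $(W_0,\mathbf F)$ and $(W_k,\mathbf F)$ determine $K$ with error probability at most $\epsilon$. By Fano's inequality,
$$\begin{aligned}H(K|J)&\le I(W_0;W_k|J)+H(K|W_0,J)+H(K|W_k,J)\\&\le\varphi_k(\mathcal I)+2+2\epsilon\log|\mathcal K|,\end{aligned}$$
where we also used that $F_k$ is a function of $W_k$. Combining the last two displays proves the lemma. ∎

## Appendix B: Proof of Lower Bound Lemma 4

We prove a hashing lemma, apply it to one link, and then compose the links. Throughout, a matrix over $\mathbb F_q$ with $n$ columns and $m$ rows has *rate* $(m\log q)/n$.

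**Lemma B.1.** *Consider an additive link. Let $H_0,H_1$ be independent uniformly random matrices whose rates tend to $\pi$ and $\tau-\pi$. Assume that*

- *$\tau<\gamma$ and $\pi+\tau<\alpha+\beta$, and*
- *either $H_0$ is empty or $\pi<\min\{\alpha,\beta\}$.*

*Then the triple*
$$\big(H_0N^n,\ H_0N'^n,\ H_1(N^n-N'^n)\big)$$
*is asymptotically uniform and independent of $(S^n,S'^n)$, in statistical distance averaged over the matrices.*

*Proof.* Fix a small $\eta>0$ and condition on the states. Call $(x,x')$ *typical* if its conditional probability is at most $2^{-n(\alpha+\beta-\eta)}$ and, for every $(\lambda,\mu)\in\mathbb F_q^2\setminus\{0\}$,
$$\Pr\{\lambda N^n+\mu N'^n=\lambda x+\mu x'\mid\text{states}\}\le2^{-n(H(\lambda N+\mu N'|S,S')-\eta)}.$$
By the law of large numbers, $(N^n,N'^n)$ is typical with probability tending to one. By independence of the two noises, each entropy in this display is at least $\min\{\alpha,\beta\}$. For $(\lambda,\mu)=(1,-1)$ it is $\gamma$.

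Let $M_0,M_1$ be the sizes of the output spaces of $H_0,H_1$, and put $M=M_0^2M_1$. Two inputs with difference $(u,u')$ give the same triple exactly when $H_0u=H_0u'=0$ and $H_1(u-u')=0$. This event has probability

- $1$ if $u=u'=0$;
- $1/M_0$ if $u=u'\ne0$;
- $1/(M_0M_1)$ if $u\ne u'$ and $u,u'$ are linearly dependent;
- $1/M$ if $u,u'$ are linearly independent.

Let $\tilde P$ be the conditional law restricted to typical pairs, $\omega$ its total mass, and $\tilde P_H$ its image under the hash. By Cauchy–Schwarz,
$$\mathbb E\,\|\tilde P_H-\omega\,\mathrm{Unif}\|_1^2\le\sum_{y,\bar y}\tilde P(y)\tilde P(\bar y)\big(M\Pr\{y,\bar y\text{ collide}\}-1\big).$$
Fix $y$ and sum over $\bar y$ in each case. The fourth case contributes zero. In the third, $\lambda u+\mu u'=0$ for one of $q+1$ ratios $\lambda:\mu$. By typicality of $y$, the right side is at most
$$M\,2^{-n(\alpha+\beta-\eta)}+M_0M_1\,2^{-n(\gamma-\eta)}+(M_0-1)(q+1)\,2^{-n(\min\{\alpha,\beta\}-\eta)}.$$
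For small $\eta$, all three terms tend to zero by hypothesis, uniformly in the states. Restoring the atypical mass finishes the proof. ∎

**Lemma B.2 (One hop).** *Consider an additive link $e$, and let $R<\infty$ and $0<r<f_e(R)$. Suppose that the tapped end holds a uniform $\lfloor nR\rfloor$-bit string $K_{\rm in}$, independent of the link. Then there are a message $F_T$ computed from $(T^n,K_{\rm in})$, and a message $F_U$ and an $\lfloor nr\rfloor$-bit key $K_{\rm out}$ computed from $U^n$, such that:*

1. *$K_{\rm out}$ can be recovered from $(K_{\rm in},F_T,F_U)$, with a vanishing error probability that does not depend on the value of $K_{\rm in}$;*
2. *$K_{\rm out}$ is asymptotically uniform and independent of $(F_T,F_U,Z^n)$.*

*Proof.* First suppose that
$$r<\min\{C,\ R,\ (R+\Delta)/2\},\tag{9}$$
where $\Delta$ may have either sign. For small $\delta>0$ put
$$\tau=\alpha+r+2\delta,\qquad\pi=\max\{0,\ \tau-R+\delta\}.$$
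These values satisfy the conditions of Lemma B.1. Indeed, $r<C$ gives $\tau<\gamma\le\alpha+\beta$, which suffices if $\pi=0$. If $\pi>0$, then:

- $r<R$ gives $\pi<\alpha$;
- $r-R<2r-R<\Delta$ gives $\pi<\beta$;
- $2r-R<\Delta$ gives $\pi+\tau<\alpha+\beta$.

Draw a uniformly random matrix $H$ of rate $\tau$, rounding row counts down. Split its rows into $H_0$ of rate $\pi$ and $H_1$ of rate $\tau-\pi\le R-\delta$. Separately, split the same rows into $H^{\rm syn}$ of rate $\alpha+\delta$ and $H^{\rm key}$ of rate $r+\delta$. With $\hat U=T^n+N^n$, set
$$F_T=\big(H_0T^n,\ K_{\rm in}\oplus\langle H_1T^n\rangle\big),\qquad F_U=\big(S^n,\ H^{\rm syn}\hat U\big),$$
where $\langle\cdot\rangle$ is an injective encoding into $\lfloor nR\rfloor$ bits. Let $K_{\rm out}$ be $H^{\rm key}\hat U$, read as an integer and reduced modulo $2^{\lfloor nr\rfloor}$.

*Reliability.* From $K_{\rm in}$ and $F_T$ one obtains $HT^n$. Together with $F_U$, this gives $S^n$ and $H^{\rm syn}N^n$. With probability tending to one, $N^n$ is among the at most $2^{n(\alpha+\delta/2)}$ sequences of conditional probability at least $2^{-n(\alpha+\delta/2)}$. Each other such sequence has the same syndrome with probability $O(2^{-n(\alpha+\delta)})$. Hence $N^n$ is recovered, and so is $H\hat U=HT^n+HN^n$.

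*Secrecy.* The padded part of $F_T$ is independent of the link and can be ignored. The vector $\hat Z=T^n+N'^n$ is independent of the noises and the states, and
$$H_0T^n=H_0\hat Z-H_0N'^n,\qquad H\hat U=H\hat Z+H(N^n-N'^n).$$
Given $\hat Z$, the pair $(H_0T^n,H\hat U)$ is thus a bijective image of the triple in Lemma B.1. It is therefore asymptotically uniform and independent of $(Z^n,S^n)$. In particular, $H^{\rm key}\hat U$ is asymptotically uniform and independent of $(F_T,F_U,Z^n)$. The modular reduction adds $O(2^{-n\delta})$ to the distance.

Both errors vanish on average over $H$, so they vanish for some fixed sequence of matrices. This covers the case $\Delta\ge0$.

If $\Delta<0$, the assumption $r<f_e(R)$ lets us choose $\nu$ with
$$r/C<\nu<\min\{1,\ R/(2C-\Delta)\}.$$
Use only the first $\lfloor\nu n\rfloor$ samples. The rates per used sample, $r/\nu$ and $R/\nu$, satisfy (9) strictly, so the same construction applies. ∎

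*Proof of Lemma 4.* Assume $R_o>0$ and fix $0<r_o<R_o$. Each $f_e$ is continuous and nondecreasing, and equals $C_e$ for large arguments. Working down from the root, we can therefore choose finite rates $0<r_v<R_v$ with $r_v<f_{e(c)}(r_c)$ for every child $c$ of $v$.

Run Protocol 1 with $K_v$ of length $\lfloor nr_v\rfloor$. On the edge from $c$ to its parent $v$, use Lemma B.2 with $(R,r)=(r_c,r_v)$ and $K_{\rm in}=K_c$. Denote its output by $K^c_{\rm out}$. Terminals outside $G_{\mathcal A}$ stay silent.

*Reliability.* Anyone who knows $K_c$ can recover $K^c_{\rm out}$, and then $K_v$ from the published XORs. Every terminal of $G_{\mathcal A}$ knows its own key, so it recovers $K_o$ with vanishing error probability.

*Secrecy.* Let $J_v$ collect Eve's samples and the messages $F_T,F_U$ on all edges below $v$, together with the XORs published by $v$ and its descendants. We show by induction that $K_v$ is asymptotically uniform and independent of $J_v$. This is immediate for a childless terminal.

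Let $c$ be a child of $v$. The pair $(K_c,J_c)$ is independent of the link $e(c)$. By induction, replacing $K_c$ with an independent uniform string changes the joint law by $o(1)$. Lemma B.2 then shows that $K^c_{\rm out}$ is asymptotically uniform and independent of
$$J_c^+=\big(J_c,\ F_T,\ F_U,\ Z_{e(c)}^n\big),$$
where $F_T,F_U$ are the messages on $e(c)$.

The pairs $(K^c_{\rm out},J_c^+)$ for different children are independent. Among independent uniform strings, the first is independent of its XORs with the others. This proves the statement for $v$.

At the root, $J_o$ contains all messages and all of Eve's samples on $G_{\mathcal A}$, and her remaining samples are independent of $(K_o,J_o)$. Thus $r_o$ is achievable, and letting $r_o\to R_o$ completes the proof. ∎
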